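# Multi-index denoising of images under differential constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate a function supported in the unit square from an observation in Gaussian white noise, under $L_p$ loss, $1\le p<\infty$. The function satisfies finitely many conditions. Each bounds an arbitrary constant coefficient differential expression $P_i(D)f$, or its smoothness in one direction, in its own norm $L_{p_i}$. Under an explicit compactness condition, we find the minimax rate up to a power of the logarithm. The indices $p_i\in[1,\infty]$ are arbitrary if the characteristic curves of the operators have no curved real branch at infinity. If there is such a branch, as for the Schrödinger and Airy operators, we require $4/3\le p_i\le4$. The estimator depends on the conditions only through the zero set of their symbols.

For anisotropic Besov balls, Kerkyacharian, Lepski and Picard showed that the sparse zone does not split. We show that curvature splits it: a single Schrödinger condition already produces four minimax regimes.

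Key words and phrases: nonparametric estimation, anisotropic smoothness, differential constraints, minimax rate, sparse zone, oscillatory integrals.

## 1 Introduction

We consider the model

$$X_\varepsilon(dz)=f(z)\,dz+\varepsilon W(dz),\qquad z=(z_1,z_2)\in\mathcal D=[0,1]^2 .$$

The signal is complex valued, and the real and imaginary parts of $W$ are independent standard white noises.

Kerkyacharian, Lepski and Picard [11], [12] studied signals with smoothness $s_i$ in the $i$-th coordinate, measured in $L_{p_i}$. As in dimension one [14], [4], they found two regimes. In the dense zone the hardest signals are spread over the whole domain. In the sparse zone they consist of one bump, and the rate is obtained from an embedding theorem. The question raised in [12] is whether the geometry of several variables can break the sparse zone into pieces. For the classes considered there it cannot.

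Those conditions involve only $\partial_1$ and $\partial_2$, whose symbols vanish on straight lines. We ask the same question for a general system

$$\|P_i(D)f\|_{p_i}\le M,\qquad i=1,\dots,I,$$

to which Nikolskii conditions may be added. This covers anisotropic, mixed and oblique smoothness, as well as fields generated by a linear equation with a source in $L_{p_i}$.

Our main result is a formula for the minimax rate, exact up to logarithms, together with a procedure that attains it. We make two assumptions. One is a compactness condition, which plays the role of the embedding condition in [12]. The other applies only when some symbol has a curved real branch at infinity, and asks that all $p_i$ lie in the Carleson–Sjölin range $[4/3,4]$.

For example, on the class defined by $\|(\mathrm i\partial_1+\partial_2^2)f\|_{3/2}\le M$, the $L_p$ risk is $\varepsilon^b$ up to logarithms, where

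$$b=\begin{cases}1/2,&1\le p\le3,\\ 1/4+3/(4p),&3\le p\le5,\\ 2/p,&5\le p\le 8,\\ (18/p-1)/5,&8\le p<18.\end{cases}\tag{1}$$

The hardest signals are, in this order, a random wave filling the square, a random wave filling a thin strip, a single beam, and a single focusing wave.

For anisotropic Nikolskii classes, the results of [11], [12] were extended to the whole range of parameters by Lepski [13], and to densities by Goldenshluger and Lepski [8]. The additional zones found there come from tails or from bounds on the size of $f$. Differential constraints have been studied in a Hilbert space setting in physics-informed regression [6], and recently, with hyperbolic operators included, by Doumèche [5]. Juditsky and Nemirovski [10] treat signals that are locally reproduced by an unknown filter. To our knowledge, $L_p$ rates for general multi-index systems were not known, nor were they for a single dispersive operator.

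The new difficulty is that a wave can be tall at a focus while its energy lies far away, at an amplitude below the pointwise noise level. We therefore estimate local averages of $f$ through the distant field that produces them. Each average is written as a short chain of linear functionals of small entropy, and the links of the chain are thresholded one by one.

Several tools are borrowed. The multiplier estimate is that of Carleson and Sjölin [3], in Hörmander's form [9]. The entropy bound uses Maurey's empirical method [16]. Decompositions along Puiseux roots are familiar from Phong and Stein [15]. Estimating the links of a chain separately is also the idea of [2], and the final minimum distance step is in the spirit of Yatracos [17]. The wave packets of our lower bound are related to the examples of Frank and Sabin [7] for orthonormal systems.

Section 2 describes the classes and the procedure, and states the upper and lower bounds. These are proved in Sections 3 and 4.

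## 2 Adaptive procedure for differential conditions

We write $D=-\mathrm i\partial$ and denote the frequency variable by $k$. The constants in $\lesssim$ and $\asymp$ depend only on the class and on $p$.

### 2.1 The classes

For $i=1,\dots,I$, fix a nonzero complex polynomial $P_i$ on $\mathbb R^2$, a unit vector $e_i$, a number $s_i\ge0$ and an index $p_i\in[1,\infty]$. Fix an integer $l>\max s_i$, and let $\Delta_h^l$ be the $l$-th difference with step $h$.

**Definition 1.** $\mathcal F$ is the set of $f\in L_1(\mathbb R^2)$ that vanish outside $\mathcal D$ and satisfy, for all $i$,

$$\|P_i(D)f\|_{p_i}\le M,\qquad\text{and, if } s_i>0,\quad \|\Delta^l_{he_i}P_i(D)f\|_{p_i}\le M|h|^{s_i}\quad\forall h\in\mathbb R .$$

Derivatives are taken in the sense of distributions on $\mathbb R^2$. With $P_1=P_2=1$ and the canonical basis, these are the two-dimensional Besov balls of [12]. Put

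$$P_*(k)=\prod_iP_i(k)\prod_{i:\,s_i>0}(e_i\cdot k).$$

We assume that $P_*$ is not constant.

### 2.2 Branches, shapes and the rate

Rotate the coordinates into $(t,x)$, with dual variables $(\tau,\xi)$, so that the principal part of $P_*$ does not vanish at $(\tau,\xi)=(1,0)$. Each factor $P$ of $P_*$ is then a constant times a product of $\deg P$ terms $\tau-\lambda(\xi)$.

By Puiseux's theorem, each root $\lambda$ is, for large $\xi$, a convergent series in decreasing rational powers of $\xi$, with exponents at most one. Every nonzero Puiseux series $u$ satisfies, for large $\xi$,

$$|u(\xi)|\asymp\xi^{\text{(leading exponent)}},\qquad |\xi^ju^{(j)}(\xi)|\le C_j|u(\xi)|.\tag{2}$$

The distinct roots of $P_*$ at $+\infty$ and at $-\infty$ are called *branches*. We write all formulas for $\xi>0$; the other half-line is treated by reflecting $x$.

A branch is *curved* if

$$\lambda(\xi)=c\xi+c'\xi^\gamma+o(\xi^\gamma),\qquad c,c'\in\mathbb R,\quad c'\ne0,\quad 0<\gamma<1 .$$

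We then put $\omega=\operatorname{Re}\lambda$. Every other branch is *straight*, and for it we put $\gamma=0$, $c=\operatorname{Re}\lim\lambda(\xi)/\xi$ and $\omega(\xi)=c\xi$. On a straight branch, $\lambda-\omega$ is bounded or has a non-real leading coefficient. Hence, in both cases,

$$|\lambda-\omega|\lesssim1+|\operatorname{Im}\lambda|.\tag{3}$$

Let $N_0$ be a large constant.

**Definition 2.** A *shape* consists of a branch and of numbers $N\ge N_0$, $1\le\mu\le N$ and $\rho,\theta,\ell\in(0,1]$ such that

$$\rho\ge\frac R{N\mu},\qquad R\ell\theta^2\ge1,\qquad\text{where } R=\max(1,N^\gamma/\mu).$$

A shape describes a wave of frequency $N$ whose spectrum lies within $\mu$ of the branch. The square is divided into cells of area $R/(N\mu)$, and a proportion $\rho$ of them is active. In each active cell the wave has relative bandwidth $\theta$ and stays in focus during a fraction $\ell$ of the time.

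For a factor $P$ of $P_*$, let

$$\mathsf W(P)=\prod_{\lambda'}\bigl(\mu+|\omega(N)-\lambda'(N)|\bigr),$$

where the product runs over the roots of $P$ with their multiplicities. Put

$$\mathsf W_i=\mathsf W(P_i)\,\mathsf W(e_i\cdot k)^{s_i},\qquad \Lambda=\min_i\frac1{\mathsf W_i\,(\rho\theta)^{1/p_i}\,\ell^{1/2}},$$

$$\Phi(\varepsilon)=\sup_{\text{shapes}}\ (\rho\theta\ell^2)^{1/p}\min\bigl\{\varepsilon(N\mu\theta)^{1/2},\ \Lambda\bigr\}.\tag{4}$$

Our two assumptions are the following.

**(A)** Either no branch is curved, or $4/3\le p_i\le4$ for all $i$.

**(B)** There is $\alpha>0$ such that $(\rho\theta\ell^2)^{1/p}\Lambda\lesssim N^{-\alpha}$ for all shapes.

**Lemma 1.** *Under (B), $\Phi(\varepsilon)\asymp\varepsilon^b$ for small $\varepsilon$, where $b\in(0,1)$ is the smallest of the values of finitely many linear programs. This order is attained by a shape with $\log N\asymp\log\varepsilon^{-1}$.*

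*Proof.* By (2), each $\mathsf W_i$ is equivalent to a product of positive powers of maxima of monomials in $N$ and $\mu$. Take logarithms, separately for each branch and for the cases $\mu\le N^\gamma$ and $\mu\ge N^\gamma$. If $N\ge N_0$ is relaxed to $N\ge1$, we obtain linear programs that are homogeneous in $\log\varepsilon^{-1}$.

The quantity in (4) is $\lesssim\min(\varepsilon N,N^{-\alpha})$, so $b>0$. For $\mu=N$ and $\rho=\theta=\ell=1$ it is $\gtrsim\min(\varepsilon N,N^{-C})$, so $b<1$. An optimal $N$ thus satisfies $\varepsilon^{b-1}\lesssim N\lesssim\varepsilon^{-b/\alpha}$, and exceeds $N_0$ for small $\varepsilon$. □

### 2.3 Construction of the estimator

#### 2.3.1 Frequency blocks

Each $\operatorname{Im}\lambda$ has a limit in $[-\infty,\infty]$. We can therefore choose $C_0$ such that $|\operatorname{Im}\lambda+C_0|\ge1$ on all branches for large $\xi$. We estimate $f_0=e^{-C_0t}f$, which satisfies

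$$P^\flat(D)f_0=e^{-C_0t}P(D)f,\qquad P^\flat(\tau,\xi):=P(\tau-\mathrm iC_0,\xi).$$

Put $d_\lambda=|\tau-\mathrm iC_0-\lambda(\xi)|\ge1$. Take a smooth dyadic partition of unity

$$1=\chi_{\rm low}(k)+\sum_{N\ge N_0\ \rm dyadic}(\chi^0+\chi^++\chi^-)(k/N).$$

Here $\chi^\pm$ has compact support in $\{\pm\xi>0\}$. The support of $\chi^0$ is compact, avoids the origin, and lies in a narrow cone around the $\tau$-axis on which $P_*$ is elliptic.

Let $\psi$ be smooth and supported in $[1/2,2]$, with $\sum_{\mu=1,2,4,\dots}\psi(u/\mu)=1$ for $u\ge1$. Let $\kappa$ be smooth, with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. We split $\chi^\pm(k/N)$ into the functions

$$\chi_{\mathfrak b}(k)=\chi^\pm(k/N)\,\psi(d_\lambda/\mu)\,\frac{n_\lambda}{\sum_{\lambda'}n_{\lambda'}},\qquad n_\lambda=\prod_{\lambda'}\kappa(d_\lambda/d_{\lambda'}),\qquad\mathfrak b=(\lambda,N,\mu).$$

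The denominator is at least one, because $n_\lambda=1$ for the nearest root.

The nonzero $\chi_{\mathfrak b}$ are called *blocks*. They have $\mu\lesssim N$, so there are $O(\log N)$ of them for each $N$. We also count $\chi^0(k/N)$ as a block, with $\mu=N$, $R=1$ and $\omega=c=0$. A block is *flat* if $R\le R_0$ and *curved* otherwise, where $R_0\ge2$ is a large constant.

For a given block, put

$$v=\chi_{\mathfrak b}(D)f_0,\qquad\tilde v=\chi_{\mathfrak b}(D)\bigl(e^{-C_0t}X_\varepsilon\bigr),\qquad L=\log(N/\varepsilon).$$

Thus $\tilde v$ is the unbiased linear estimator of $v$. Let $S_\sigma(u)=u(1-\sigma/|u|)_+$ denote soft thresholding, and let $C_*$ be a large constant.

#### 2.3.2 Flat blocks

We take $\hat v(z)=S_\sigma(\tilde v(z))$ with $\sigma=C_*L\,\varepsilon(N\mu)^{1/2}$.

#### 2.3.3 Curved blocks

Introduce the variables

$$T=\mu t,\quad X=\frac NR(x+ct),\qquad y=\frac{\tau-\omega(\xi)}\mu,\quad\eta=\frac\xi N,$$

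and the phase $\omega_N(\eta)=N^{-\gamma}(\omega(N\eta)-cN\eta)$. It converges to $c'\eta^\gamma$ with all derivatives on compact subsets of $(0,\infty)$. The variables dual to $(T,X)$ are $(R\omega_N(\eta)+y,\ R\eta)$. Define

$$G(T,X)=\kappa(X/C_1)\,\beta(T)\,\frac R{2\pi}\int e^{\mathrm iR(X\eta+T\omega_N(\eta))}\tilde\chi(\eta)\,d\eta .\tag{5}$$

Here $\tilde\chi\in C_c^\infty(0,\infty)$ equals one on the block, and $\beta$ is a smooth probability density supported in $[\delta,2\delta]$. The constants $\delta$ and $C_1$ are fixed in Lemma 4.

The *cells* $Q$ are the squares of the integer lattice in $(T,X)$ that meet $\mathcal D$. Integrals over cells, and convolutions with $G$, use the measure $dT\,dX$. Write $\check G(Z)=G(-Z)$ and $\|\varphi\|_G=\|\check G*\varphi\|_\infty$.

Let $a$ run over the dyadic numbers in $[R^{-2},1]$, and let $a_0$ be the smallest one. On a cell $Q$, put

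$$\mathcal P_a=\{\varphi:\|\varphi\|_1\le1,\ \|\varphi\|_\infty\le1/a\}\quad(a>a_0),\qquad\mathcal P_{a_0}=\{\varphi:\|\varphi\|_1\le1\}.$$

Let $h_j=2^{-j}h_0$, where $h_0=CR^{1/2}\ge\|G\|_\infty$. Let $J$ be the first integer with $2^{-J}\le\varepsilon N^{-5}$.

For $1\le j\le J$, choose a maximal subset $\mathcal N_{a,j}$ of $\mathcal P_a$ whose points are more than $h_j$ apart for $\|\cdot\|_G$. Put $\mathcal N_{a,0}=\{0\}$. Let $\pi_j\varphi\in\mathcal N_{a,j}$ be within $h_j$ of $\varphi$. The *links* of $\varphi$ are $\varphi_j=\pi_{j+1}\varphi-\pi_j\varphi$. Set

$$w_{a,j}=\min\Bigl\{1,\Bigl(\frac{2^{4j}}{aR^2}\Bigr)^{1/3}\Bigr\},\qquad\sigma_{a,j}=C_*L^2\varepsilon(N\mu w_{a,j})^{1/2},\qquad\hat I_a(\varphi)=\sum_{j<J}S_{\sigma_{a,j}}\Bigl(\int_Q\tilde v\varphi_j\Bigr).$$

On $Q$, we define $\hat v$ as the first element $g$ of a fixed countable dense subset of $C(Q)$ that minimizes, up to $\varepsilon/N$,

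$$\max_a\ a^{1/p}\sup_{\varphi\in\mathcal P_a}\Bigl|\int_Qg\varphi-\hat I_a(\varphi)\Bigr|.\tag{6}$$

#### 2.3.4 Estimation procedure

With $N_\varepsilon=\exp(\log^2\varepsilon^{-1})$, the estimator is

$$f^*_\varepsilon=e^{C_0t}\Bigl[\chi_{\rm low}(D)\bigl(e^{-C_0t}X_\varepsilon\bigr)+\sum_{\mathfrak b:\ N\le N_\varepsilon}\hat v_{\mathfrak b}\Bigr].$$

It depends only on $\varepsilon$, on $p$ and on the complex zero set of $P_*$. In particular it does not use $M$, the $p_i$, the values of the positive $s_i$, or the powers with which the irreducible factors enter the $P_i$.

### 2.4 Minimax rates

#### 2.4.1 Upper bounds

**Theorem 1.** *Let $1\le p<\infty$ and assume (A) and (B). There is a constant $C$ such that, for $\varepsilon$ small enough,*

$$\sup_{f\in\mathcal F}E_f\|f^*_\varepsilon-f\|_{L_p(\mathcal D)}\le C\,\Phi(\varepsilon)\,[\log\varepsilon^{-1}]^{C}.$$

#### 2.4.2 Lower bounds

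**Theorem 2.** *Under the same assumptions there is $c_0>0$ such that, for $\varepsilon$ small enough,*

$$\inf_{\tilde f}\sup_{f\in\mathcal F}E_f\|\tilde f-f\|_{L_p(\mathcal D)}\ge c_0\,\Phi(\varepsilon)\,[\log\varepsilon^{-1}]^{-1/2},$$

*where the infimum is over all estimators.*

**Remarks.**

- Under (A), condition (B) is close to necessary. For every shape, Section 4 with the noise constraint dropped gives a member of $\mathcal F$ with $L_p$ norm $\gtrsim(\rho\theta\ell^2)^{1/p}\Lambda/\sqrt{\log N}$. So if the left side of (B) can grow like a power of $N$, the class is unbounded in $L_p$.
- If no branch is curved, then $R=\theta=\ell=1$ and the shapes are collections of bumps on parallelograms. The dense and sparse configurations of [11], [12] correspond to $\rho=1$ and $\rho=1/(N\mu)$.
- If the operators have real coefficients, the same rates hold for real signals in real noise. Up to a factor $2$ in $M$, the complex problem consists of two independent copies of the real one.
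- We do not determine the exact power of the logarithm. We do not treat dimensions above two, or indices outside $[4/3,4]$ when a branch is curved. We make no claim about computational cost.

#### 2.4.3 Splitting of the sparse zone

**Corollary 1.** *Let $\mathcal F$ be defined by the single condition $\|(\mathrm i\partial_1+\partial_2^2)f\|_{3/2}\le M$, and let $1\le p<18$. Then the minimax risk is $\varepsilon^b$ up to a power of $\log\varepsilon^{-1}$, with $b$ given by (1).*

*Proof.* Take $t=z_2$. Up to signs the symbol is $\tau^2+\xi$. On one half-line the branches are curved, with $\gamma=1/2$ and $\mathsf W\asymp\mu(\mu+N^{1/2})$. On the other they are straight, with $\mathsf W\asymp(\mu+N^{1/2})^2$.

A shape with $R=1$ enters (4) only through $N\mu$, $\rho$ and $\mathsf W$. It has $\mathsf W\gtrsim(N\mu)^{2/3}$, with equivalence on a curved branch when $\mu=N^{1/2}$. It therefore suffices to consider curved branches with

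$$\mu=N^\nu,\quad\rho=N^{-r},\quad\theta=N^{-u},\quad\ell=N^{-w},$$

where $\nu,r,u,w\ge0$, $r\le\frac12+2\nu$ and $2u+w\le\frac12-\nu$. The quantity in (4) is then $\asymp\min(\varepsilon N^A,N^{-B})$, where

$$A=\frac{1+\nu-u}2-\frac{r+u+2w}p,\qquad B=\frac12+\nu-\frac{2(r+u)}3-\frac w2+\frac{r+u+2w}p .$$

We have $A+B>0$ on the polytope, and $B>0$ on all of it exactly when $p<18$. This gives (B). Optimizing in $N$ gives the exponent $\min\{1,B/(A+B)\}$. A ratio of affine functions is smallest at a vertex, and the eight vertices give the following values.

| $(\nu,r,u,w)$ | $B/(A+B)$ | $(\nu,r,u,w)$ | $B/(A+B)$ |
|---|---|---|---|
| $(0,0,0,0)$ | $1/2$ | $(0,0,\frac14,0)$ | $(8+6/p)/17$ |
| $(0,\frac12,0,0)$ | $1/4+3/(4p)$ | $(0,0,0,\frac12)$ | $(1+4/p)/3$ |
| $(0,\frac12,\frac14,0)$ | $2/p$ | $(\frac12,0,0,0)$ | $4/7$ |
| $(0,\frac12,0,\frac12)$ | $(18/p-1)/5$ | $(\frac12,\frac32,0,0)$ | $2/p$ |

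Their minimum is (1). □

For the heat operator $\partial_1-\partial_2^2$ all branches are straight. With the same index, the computation gives only the two zones $b=\min(4/7,\,2/p)$.

## 3 Proof of the upper bound result

### 3.1 Multipliers and approximation properties

A *bump* of a block is a function that vanishes outside the support of $\chi_{\mathfrak b}$ and whose derivatives of all orders in $(y,\eta)$ are bounded, uniformly over the blocks.

**Lemma 2.** *On a block, $|y|\lesssim1$, and $|P^\flat|\asymp\mathsf W(P)$ for each factor $P$ of $P_*$. The function $\chi_{\mathfrak b}$ is a bump. If $m$ is a bump, so is $m\,\mathsf W(P)/P^\flat$.*

*Proof.* For $\chi^0(k/N)$ this is ellipticity. On the other blocks, $d_\lambda\asymp\mu$ and $d_{\lambda'}\gtrsim\mu$ for all $\lambda'$. By (3), $|\lambda-\omega|\lesssim\mu$, so $|y|\lesssim1$. Now

$$\tau-\mathrm iC_0-\lambda'(\xi)=\mu y-\mathrm iC_0+(\omega-\lambda')(N\eta).$$

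By (2) and $d_{\lambda'}\gtrsim\mu$, the modulus of this expression is $\asymp\mu+|\omega(N)-\lambda'(N)|$. Each of its derivatives in $(y,\eta)$ is bounded by a multiple of the same quantity. All assertions follow from the chain rule. □

We use Hörmander's theorem [9, Theorem 1.2] in the following form. Let $\Theta(Z,Y)$ be real and smooth on $\mathbb R^2\times\mathbb R$, and let $A\in C_c^\infty$. Suppose that $\det(\partial_Y\nabla_Z\Theta,\ \partial_Y^2\nabla_Z\Theta)\neq0$ on the support of $A$. Then, for $R\ge2$,

$$\Bigl\|\int e^{\mathrm iR\Theta(\cdot,Y)}A(\cdot,Y)g(Y)\,dY\Bigr\|_4\le CR^{-1/2}(\log R)^{1/4}\|g\|_4 .\tag{7}$$

This is his estimate with exponent $4+1/\log R$, followed by Hölder's inequality. The constant is uniform when the supports and derivatives are bounded and the determinant is bounded away from zero. The next proposition is a classical consequence; we recall the argument.

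**Proposition 1.** *Let $m(y,\eta)$ range over a bounded set of Schwartz functions, supported in a fixed compact interval of positive $\eta$. On a curved block, the Fourier multiplier $m$ has norm $\lesssim\log R$ on $L_r$ for $4/3\le r\le4$.*

*Proof.* In the variables $(T,X)$ the kernel is $R\int e^{\mathrm iR(X\eta+T\omega_N(\eta))}m_1(T,\eta)\,d\eta$, where $m_1$ is a Schwartz function. Split it smoothly into the part $|T|\le4/R$ and dyadic parts $|T|\asymp s\ge2/R$. The first part is $O(R(1+R|X|)^{-2})$, so its $L_1$ norm is bounded.

Dilate the part $|T|\asymp s$ by $s$. We get a factor $O(\min(s,1/s))$ times a kernel of the same form, with $|T|\asymp1$ and with $R'=Rs$ in place of $R$. By stationary phase, this kernel is $R'^{1/2}e^{\mathrm iR'\Theta_0}A$ plus a term with bounded $L_1$ norm. Here $A$ is bounded in $C_c^\infty$ and $\Theta_0(T,X)$ is the critical value of the phase.

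At the critical point $\eta_*$ we have $\nabla\Theta_0=(\omega_N(\eta_*),\eta_*)$ and $\partial_X\eta_*=-1/(T\omega_N''(\eta_*))$. Since $|\omega_N''|\asymp1$, the phase $\Theta_0(T-S,X-Y)$ satisfies the determinant condition for each fixed $S$. Localize to unit squares, apply (7) and integrate in $S$. This gives an $L_4$ norm $\lesssim(\log R')^{1/4}$. Summation over $s$, duality and interpolation finish the proof. □

**Lemma 3.** *Assume (A). If $f\in\mathcal F$ and $m$ is a bump of a block, then $\|m(D)f_0\|_{p_i}\lesssim(\log N)/\mathsf W_i$ for all $i$.*

*Proof.* On a flat block, $(\omega(N\eta)-cN\eta)/\mu$ is bounded with all derivatives. A bump is then a linear image of a function from a bounded subset of $C_c^\infty$, so its kernel has bounded $L_1$ norm. On a curved block, (A) and Proposition 1 apply. In both cases a bump has norm $\lesssim\log N$ on $L_{p_i}$.

Put $H=e^{-C_0t}P_i(D)f$. Then $\|H\|_{p_i}\lesssim1$ and $m(D)f_0=(m/P_i^\flat)(D)H$. Lemma 2 gives the result if $s_i=0$, or if $V=\mathsf W(e_i\cdot k)$ is below a large constant.

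Otherwise $|e_i\cdot k|\asymp V$ on the block. We may then replace $H$ by $\psi_1(e_i\cdot D/V)H$, for a fixed $\psi_1\in C_c^\infty(\mathbb R\setminus\{0\})$. Since $H$ has bounded support, Leibniz's rule for differences gives $\|\Delta^{2l}_{he_i}H\|_{p_i}\lesssim|h|^{s_i}$. Take for $h$ a small constant times $1/V$. Then $\psi_1(u/V)/(e^{\mathrm ihu}-1)^{2l}$ is a dilate of a fixed test function, and therefore $\|\psi_1(e_i\cdot D/V)H\|_{p_i}\lesssim V^{-s_i}$. □

The next lemma represents $v$ by a compactly supported kernel that vanishes near $T=0$. Its size is $R^{1/2}$, whereas the kernel of $\chi_{\mathfrak b}$ can have size $R$. The entropy bound rests on this gain.

**Lemma 4.** *For suitable $\delta$, $C_1$ and $R_0$, the following hold on every curved block.*

1. *$G$ is supported in a fixed compact set, $|G|\lesssim R^{1/2}$ and $|\nabla G|\lesssim R^2$.*
2. *Convolution with $\check G$ has norm $\lesssim\log R$ on $L_{4/3}$.*
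3. *$\chi_{\mathfrak b}/\hat G$ is a bump. Consequently $v=G*g$, where $g=(\chi_{\mathfrak b}/\hat G)(D)f_0$.*

*Proof.* Let $G_0$ be (5) without the factor $\kappa(X/C_1)$. Its Fourier transform is $\hat\beta(y)\tilde\chi(\eta)$. Since $|y|\lesssim1$ on the block, we can choose $\delta$ so small that $|\hat\beta|\ge1/2$ there.

For $C_1$ large, integration by parts gives $|G-G_0|\le C_n(R(1+|X|))^{-n}$ for all $n$. Hence $\hat G-\hat G_0$ is $O(1/R)$, together with each of its derivatives in $(y,\eta)$. This proves 3 for $R_0$ large.

Assertion 2 follows from Proposition 1 for $G_0$ and from $\|G-G_0\|_1\lesssim1$. In 1, the bound on $G$ is van der Corput's lemma, and the rest is immediate. □

For a cell $Q$, let $Q^*$ be a fixed enlargement that contains the support of $\check G*\varphi$ for every $\varphi$ supported in $Q$.

### 3.2 Entropy and size of the links

**Lemma 5.** *For $j\le J$ we have $\log\#\mathcal N_{a,j}\lesssim4^jL^2$. Every link of level $j$ satisfies, with $w=w_{a,j}$,*

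$$\|\check G*\varphi_j\|_q\lesssim L\,h_j\,w^{1/q},\qquad4/3\le q\le\infty .\tag{8}$$

*Moreover $h_jw\lesssim(w/a)^{1/4}$.*

*Proof.* Take grids in $Q$ and $Q^*$ whose mesh is a small constant times $2^{-j}R^{-2}$. They have $e^{O(L)}$ points. If $\|\varphi\|_1\le1$, the gradient bound shows that $\check G*\varphi$ is within $h_j/8$, in uniform norm, of a convex combination of $0$ and of the functions $\pm2G(Z-\cdot)$, $\pm2\mathrm iG(Z-\cdot)$, with $Z$ in the first grid.

Draw $n=C4^jL$ of these functions independently, according to the weights of the combination. Each is $O(h_0)$. By Hoeffding's inequality and a union bound, with positive probability their average is within $h_j/8$ of the combination on the second grid, hence within $h_j/4$ everywhere. There are $e^{O(nL)}$ possible averages. No two points of $\mathcal N_{a,j}$ can share one, which proves the entropy bound.

A link satisfies $\|\check G*\varphi_j\|_\infty\le2h_j$. This gives (8) if $w=1$, since the support is bounded. We also have

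$$\|\check G*\varphi_j\|_{4/3}\lesssim La^{-1/4}.$$

For $a>a_0$ this follows from Lemma 4 and $\|\varphi_j\|_{4/3}\le2a^{-1/4}$. For $a=a_0$ it follows from $h_0\lesssim a_0^{-1/4}$. By the definition of $w$, we have $h_jw^{3/4}\lesssim a^{-1/4}$, with equivalence when $w<1$. This proves the last assertion, and (8) follows by Hölder's inequality. □

### 3.3 Risk on one block

**Proposition 2.** *Assume (A) and (B). For every block and every $f\in\mathcal F$,*

$$E_f\|\hat v-v\|_{L_p(\mathcal D)}\lesssim L^C\bigl(\Phi(\varepsilon)+\varepsilon/N\bigr),\qquad\|v\|_{L_p(\mathcal D)}\lesssim(\log N)^C\bigl(N^{-\alpha}+N^{-1}\bigr).$$

We shall use

$$|S_\sigma(u+Z)-u|\le\min(|u|,2\sigma)+(|Z|-\sigma)_+ .\tag{9}$$

This holds because $\mathrm{Id}-S_\sigma$ is the projection onto the disc of radius $\sigma$. The parameters of a block may violate the bounds of Definition 2 by constant factors; this changes (4) only by a constant.

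#### 3.3.1 Bound for the flat blocks

The spectrum of $v$ lies in a parallelogram of area $\lesssim N\mu$. Hence $\tilde v(z)$ has variance $\lesssim\varepsilon^2N\mu$, and the last term of (9) contributes $O(\varepsilon/N)$ to the risk when $C_*$ is large.

Let $v^*$ be the decreasing rearrangement of $|v|$. By Lemma 3 and the inequalities of Chebyshev and Bernstein,

$$v^*(\rho)\lesssim(\log N)\,\min_i\ \mathsf W_i^{-1}\max\{\rho,1/(N\mu)\}^{-1/p_i}.$$

Integrate $\min(v^*,2\sigma)^p$ over $(0,1/(N\mu))$ and over the $O(\log N)$ remaining dyadic intervals of $(0,1)$. Each piece is controlled, up to a power of $L$, by a shape with $\theta=\ell=1$. This gives the first inequality. Omitting $\sigma$ and using (B) gives the second.

#### 3.3.2 Bound for the curved blocks

*The noise.* We have $dT\,dX=(N\mu/R)\,dt\,dx$ and $|\chi_{\mathfrak b}|\lesssim|\hat G|$. By Plancherel's theorem and (8), the Gaussian variable $\int_Q(\tilde v-v)\varphi_j$ has standard deviation

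$$\lesssim\varepsilon(N\mu/R)^{1/2}\|\check G*\varphi_j\|_2\lesssim2^{-j}L\,\varepsilon(N\mu w_{a,j})^{1/2}.$$

The threshold $\sigma_{a,j}$ exceeds this by a factor $\gtrsim C_*2^jL$. There are $O(N^2L^2)$ triples $(Q,a,j)$, and by Lemma 5 each has at most $\exp(C4^jL^2)$ links. Let $Z^*$ be the sum, over all of them, of $(|\int_Q(\tilde v-v)\varphi_j|-\sigma_{a,j})_+$. For $C_*$ large, $EZ^*\lesssim\varepsilon/N$.

*One cell.* Put

$$u_{Q,a,j}=\min\Bigl\{2\sigma_{a,j},\ \max_{\varphi\in\mathcal P_a}\Bigl|\int_Qv\varphi_j\Bigr|\Bigr\}.$$

By Lemmas 3 and 4, $|\int_Qv(\varphi-\pi_J\varphi)|\le h_J\|g\|_{L_1(Q^*)}\lesssim L\varepsilon/N$. Hence (9) gives

$$\sup_{\varphi\in\mathcal P_a}\Bigl|\int_Qv\varphi-\hat I_a(\varphi)\Bigr|\le\sum_{j<J}u_{Q,a,j}+Z^*+CL\varepsilon/N .$$

For a bounded function $e$ on $Q$, the quantity $\sup_{\mathcal P_a}|\int_Qe\varphi|$ is at least $e^*(a)$, and it equals $\|e\|_\infty$ when $a=a_0$. Therefore

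$$\|e\|_{L_p(Q)}\lesssim\sum_aa^{1/p}\sup_{\varphi\in\mathcal P_a}\Bigl|\int_Qe\varphi\Bigr|.\tag{10}$$

Since $v$ is continuous, the criterion (6) at $\hat v$ exceeds its value at $v$ by at most $\varepsilon/N$. Apply (10) to $\hat v-v$ and sum over the $O(N\mu/R)$ cells. In the original variables we get

$$\|\hat v-v\|_{L_p(\mathcal D)}\lesssim L\sum_{a,j}\Bigl(\frac R{N\mu}\sum_Qa\,u_{Q,a,j}^p\Bigr)^{1/p}+LZ^*+L^2\varepsilon/N .\tag{11}$$

*From links to shapes.* Fix $a$ and $j$, and write $w=w_{a,j}$. Let $u$ be the $n$-th largest of the numbers $u_{Q,a,j}$. Define

$$\rho=\min\Bigl(1,\frac{nR}{N\mu}\Bigr),\qquad\theta=\max(w,a),\qquad\ell=(a/\theta)^{1/2}.$$

This is a shape. Indeed $\theta\ge w\ge(aR^2)^{-1/3}$, so $R\ell\theta^2=Ra^{1/2}\theta^{3/2}\ge1$. It satisfies $\theta\ell^2=a$, and $u\lesssim L^2\varepsilon(N\mu\theta)^{1/2}$ by the definition of $\sigma_{a,j}$.

We claim that $u\lesssim L^2\Lambda$. Fix $i$ and write $r=p_i\le4$.

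Suppose first that $\theta=w$. By $v=G*g$, Hölder's inequality and Lemma 5,

$$u_{Q,a,j}\lesssim L\,h_jw^{1-1/r}\|g\|_{L_r(Q^*)}\lesssim L\,(w/a)^{1/4}w^{-1/r}\|g\|_{L_r(Q^*)}=\frac{L\,\|g\|_{L_r(Q^*)}}{\theta^{1/r}\ell^{1/2}} .$$

Suppose next that $\theta=a>w$, so that $\ell=1$. Then $a>R^{-1/2}>a_0$, and the definition of $\mathcal P_a$ gives

$$u_{Q,a,j}\le2a^{-1/r}\|v\|_{L_r(Q)}=\frac{2\|v\|_{L_r(Q)}}{\theta^{1/r}\ell^{1/2}} .$$

The sets $Q^*$ have bounded overlap. By Lemma 3, both $\sum_Q\|g\|^r_{L_r(Q^*)}$ and $\sum_Q\|v\|^r_{L_r(Q)}$ are $\lesssim(N\mu/R)(L/\mathsf W_i)^r$. At least $n$ cells have $u_{Q,a,j}\ge u$, so in both cases

$$u\lesssim\frac{L^2}{\mathsf W_i(\rho\theta)^{1/p_i}\ell^{1/2}} .$$

This proves the claim, and hence $(\rho a)^{1/p}u\lesssim L^2\Phi(\varepsilon)$. The $n$-th largest term of the inner sum in (11), with its factor $R/(N\mu)$, is thus $\lesssim L^{2p}\Phi(\varepsilon)^p/n$. We sum over $n$, and then over the $O(L^2)$ pairs $(a,j)$. This gives the first inequality of Proposition 2.

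For the second, build the chains with $\varepsilon=1/2$, apply (10) to $v$ itself, and omit $2\sigma_{a,j}$ from the definition of $u_{Q,a,j}$. The proof of $u\lesssim L^2\Lambda$ is unchanged, and (B) concludes. □

### 3.4 Proof of Theorem 1

We have $f_0=\chi_{\rm low}(D)f_0+\sum_N\sum_{\mathfrak b}v_{\mathfrak b}$ in $L_1$. The first term is estimated without bias and with risk $O(\varepsilon)$.

There are $O(\log^4\varepsilon^{-1})$ blocks with $N\le N_\varepsilon$, and on them $L\lesssim\log^2\varepsilon^{-1}$. By the first inequality of Proposition 2, they contribute at most $C(\Phi(\varepsilon)+\varepsilon)[\log\varepsilon^{-1}]^C$. By the second, the remaining blocks contribute

$$\lesssim\sum_{N>N_\varepsilon\ \rm dyadic}(\log N)^{C+1}(N^{-\alpha}+N^{-1})\lesssim\varepsilon .$$

Finally, $\varepsilon\lesssim\Phi(\varepsilon)$ by Lemma 1. □

## 4 Proof of Theorem 2

### 4.1 A general lower bound

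The following argument is standard.

**Proposition 3.** *There are constants $c_1,c_2>0$, depending only on $p$, with the following property. Let $F=\sum_j\vartheta_jF_j$, where the $F_j$ are finitely many bounded functions on $\mathcal D$ and the $\vartheta_j$ are independent real standard Gaussian variables. Suppose that*

**a.** *$\|\sum_jt_jF_j\|_2^2\le\varepsilon^2\sum_jt_j^2$ for all real $t_j$;*

**b.** *$P(F\notin\mathcal F)\le c_1$.*

*Then the minimax $L_p$ risk on $\mathcal F$ is at least $c_2\,\|(\sum_j|F_j|^2)^{1/2}\|_p$.*

*Proof.* Call the last norm $s$. By **a**, the posterior law of $\vartheta$ is Gaussian with covariance at least half the identity. Anderson's inequality [1] then gives, for every estimator and every $u>0$,

$$P(\|\tilde f-F\|_p>u)\ge P(\|F\|_p>\sqrt2\,u).$$

The variable $Y=\|F\|_p^p$ satisfies $EY\gtrsim s^p$, and $(EY^2)^{1/2}\lesssim s^p$ by Minkowski's inequality. By the Paley–Zygmund inequality, the right side above is at least a constant $2c_1$ when $u$ is a small multiple of $s$. Removing the event in **b** leaves probability at least $c_1$. □

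### 4.2 Construction of the prior

Fix a shape and place the origin at the centre of $\mathcal D$.

#### 4.2.1 One wave

Let $\delta_1$ be a small constant. Take $\beta_1\in C_c^\infty(-\delta_1,\delta_1)$ equal to one on $[-\delta_1/2,\delta_1/2]$, and a nonzero $\phi\in C_c^\infty(0,1)$. Put

$$\Psi(t,x)=\beta_1(\mu t)\int e^{\mathrm i(x\xi+t\omega(\xi))}\phi(\eta)\,d\eta,\qquad\xi=N(1+\theta\eta).$$

Up to a term free of $\eta$, the phase is $Y\eta+tq(\eta)$, where $Y=N\theta(x+t\omega'(N))$. All derivatives of $q$ are $O(\mu R\theta^2)$, and $|q''|\asymp\mu R\theta^2$ if $R>1$. Put $s=1+\mu|t|R\theta^2$, which is bounded if $R=1$. Van der Corput's lemma and integration by parts give

$$|\Psi(t,x)|\lesssim s^{-1/2}(1+|Y|/s)^{-4}\,\mathbf 1\{\mu|t|\le\delta_1\}.\tag{12}$$

Let $P$ be a product of factors of $P_*$, and let $P'$ be $P$ or any of its partial derivatives. We claim that $P'(D)\Psi$ satisfies (12) with the additional factor $\mathsf W(P)$.

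Indeed, $P'(\omega(\xi)+\mu y,\xi)$ is a sum of products of some of the terms $\mu y+\omega(\xi)-\lambda'(\xi)$ and of derivatives of the roots, which are bounded. By (2), it is $\mathsf W(P)$ times a polynomial in $y$ whose coefficients are bounded in $\eta$ with all derivatives. Applying $P'(D)$ to $\Psi$ amounts to applying this polynomial, with $y$ replaced by $D$, to $\beta_1$. This proves the claim.

#### 4.2.2 Packets

A *packet* consists of the $n_1=\lfloor R\ell\theta^2\rfloor\ge1$ functions $\Psi(t,x-j/(N\theta))$, $0\le j<n_1$. Summing the squares in (12), we find that its square function $S_0$ satisfies

$$S_0\lesssim\Bigl(\frac{n_1}{n_1+s}\Bigr)^{1/2}\Bigl(1+\frac{|Y|}{n_1+s}\Bigr)^{-2},\qquad n_1+s\asymp R\theta^2(\ell+\mu|t|).\tag{13}$$

At time $t$, the height of this bound is of order $(\ell/(\ell+\mu|t|))^{1/2}$. Its width in $x$ is of order $(\ell+\mu|t|)R\theta/N\lesssim R/N$.

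The lattice $\mu^{-1}\mathbb Z\times(2R/N)\mathbb Z$ has $\asymp N\mu/R$ points in $[-\delta_1,\delta_1]^2$. Translate the packet to $n_2\asymp\rho N\mu/R$ of these points, with $n_2\ge1$. Call the resulting functions $\Psi_j$, and put $S=(\sum_j|\Psi_j|^2)^{1/2}$. We need three properties.

*Almost orthogonality.* Different rows of the lattice have disjoint supports in $t$. Within a row the translations are at least $1/(N\theta)$ apart, because $n_1\le R\theta$. At the central time of the row, (12) and Schur's test bound the Gram matrix in $L_2(dx)$ by $C/(N\theta)$. By Plancherel's theorem the same bound holds at all times. Therefore

$$\Bigl\|\sum_jt_j\Psi_j\Bigr\|_2^2\lesssim\frac1{N\mu\theta}\sum_jt_j^2 .\tag{14}$$

*Upper bound for $S$.* The widths in (13) are at most a constant times the spacing of the packets. Hence, for $1\le r\le4$,

$$\|S\|_r^r\lesssim\frac{n_2R\theta}{N\mu}\int_0^1\Bigl(\frac\ell{\ell+T}\Bigr)^{r/2}(\ell+T)\,dT\lesssim\rho\theta\,\ell^{r/2},\tag{15}$$

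with an additional factor $\log N$ when $r=4$. If $R=1$, then $\ell=1$; in that case (15) holds for every finite $r$, and $S\lesssim1$.

*Lower bound for $S$.* For $\mu|t|\le\delta_1\ell/2$, Plancherel's theorem gives $\int S_0^2\,dx\asymp n_1/(N\theta)$, while (13) gives $S_0\lesssim(1+|Y|/n_1)^{-2}$. So $S_0\gtrsim1$ on a subset of $\{|Y|\le Cn_1\}$ whose measure in $x$ is $\gtrsim n_1/(N\theta)$.

The translates of these sets have bounded overlap. For $\delta_1$ small and $N_0$ large, they lie in the disc $\mathcal B$ of radius $1/4$. Consequently

$$\|S\|_{L_p(\mathcal B)}^p\gtrsim n_2\cdot\frac\ell\mu\cdot\frac{n_1}{N\theta}\asymp\rho\theta\ell^2 .\tag{16}$$

### 4.3 End of the proof

Let $\zeta\in C_c^\infty(\mathcal D)$ equal one on $\mathcal B$. For a small constant $c_3$, put

$$F_j=A\,\zeta\,\Psi_j,\qquad A=c_3(\log N)^{-1/2}\min\bigl\{\varepsilon(N\mu\theta)^{1/2},\Lambda\bigr\}.$$

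Assumption **a** of Proposition 3 follows from (14).

To check **b**, let $P=P_i$ or, when $s_i>0$, $P=P_i\cdot(e_i\cdot k)^l$. By Leibniz's rule and the claim of Section 4.2.1, the functions $P(D)F_j$ obey the translates of (12), multiplied by $A\,\mathsf W(P)$. Only these bounds were used in (15). Thus, under (A),

$$E\|P(D)F\|_{p_i}\lesssim A\,\mathsf W(P)\,(\rho\theta)^{1/p_i}\ell^{1/2}(\log N)^{1/2}\le c_3\,\mathsf W(P)/\mathsf W_i .$$

For finite $p_i$ this follows from the equivalence of Gaussian moments. The value $p_i=\infty$ occurs only with $R=1$. In that case we use the Gaussian maximal inequality on a grid of mesh $N^{-C}$, since the number of the $\Psi_j$ and their derivatives are bounded by powers of $N$.

By Markov's inequality, with probability at least $1-c_1$ all these norms are at most a constant times their bounds. On that event $\|P_i(D)F\|_{p_i}\lesssim c_3$. If $s_i>0$ and $V=\mathsf W(e_i\cdot k)$, we also have

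$$\|\Delta^l_{he_i}P_i(D)F\|_{p_i}\lesssim c_3V^{-s_i}\min\{1,(|h|V)^l\}\le c_3|h|^{s_i}.$$

So $F\in\mathcal F$ on that event when $c_3$ is small, which is **b**.

By Proposition 3 and (16), the minimax risk is $\gtrsim A\,(\rho\theta\ell^2)^{1/p}$. Choosing the shape given by Lemma 1 proves Theorem 2. □
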